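# Fair Policy Iteration: Exact Welfare-Centric Planning in Few Rounds When Every State Is Visited

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration solves a discounted MDP exactly, in a number of rounds that does not depend on the rewards. Cousins, Asadi and Littman observed that it oscillates when the objective is a welfare function of the values of $g$ beneficiaries. We give a replacement for known MDPs. Each round evaluates one policy and its single-action switches, and then solves a *one-state* problem: find the best lottery over these policies, with certifying weights. Such a solution exists for every continuous quasiconcave welfare function on $\mathbb R^g$. If every state has start probability at least $\nu_{\min}>0$, the algorithm finds an exactly optimal policy in
$$O\Big(|\mathcal S||\mathcal A|\log\frac{|\mathcal S||\mathcal A|}{(1-\gamma)\nu_{\min}}\Big)$$
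rounds, whatever the rewards, transitions, welfare function and $g$. Consequently, at a fixed discount and uniform start, egalitarian and constrained MDPs can be solved exactly in $\mathrm{poly}(|\mathcal S||\mathcal A|)\,e^{O(\sqrt{g\log g})}$ expected arithmetic operations, whereas parametric search needs $(|\mathcal S||\mathcal A|)^{O(g)}$. From an arbitrary start state, a variant matches every policy whose nonzero state occupancies are at least $\kappa$, at a cost logarithmic in $1/\kappa$. Removing this restriction remains open.

**Keywords:** Fairness, Welfare, Policy Iteration, Constrained MDPs, Strongly Polynomial Algorithms

## 1 Introduction

In welfare-centric reinforcement learning [Cousins et al., 2022, 2024], one policy serves $g$ beneficiaries and is judged by a welfare function $\mathcal W$ of their values. The fair E³ learner of Cousins et al. [2022] calls a planner for this objective whenever it exploits. Their first example shows that the usual planner is unavailable: welfare-greedy policy iteration cycles even in a two-armed bandit. We ask whether the guarantee behind policy iteration survives the passage to welfare.

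That guarantee is strong. With one reward and a fixed discount, policy iteration reaches the exact optimum after a number of rounds polynomial in $n=|\mathcal S||\mathcal A|$, independently of all other data [Ye, 2011, Hansen et al., 2013]. Each round needs only policy evaluation and the solution of one-state problems. An interior-point method makes the dependence on $\frac1{1-\gamma}$ logarithmic [Ye, 2005], and policy iteration is also strongly polynomial for certain rectangular robust MDPs at a fixed discount [Asadi et al., 2026]. These results concern objectives with a Bellman optimality equation. Welfare has none, because it couples the decisions at different states.

Fair planning is instead treated as convex optimization over occupancy measures [Altman, 1999, Hazan et al., 2019, Cousins et al., 2024], with a cost that depends on the accuracy or on the bit length of the rewards. The method of Tardos [1986] does not remove this dependence, since the rewards now lie in the constraint matrix. We know of two exact methods for egalitarian welfare whose operation counts are independent of the data. General linear programming takes $e^{O(\sqrt{d\log d})}\mathrm{poly}(n)$ operations with $d=|\mathcal S|+g$ [Kalai, 1992, Matoušek et al., 1996]. Multidimensional parametric search [Norton et al., 1992, Cohen and Megiddo, 1993], applied to policy iteration, takes $n^{O(g)}$ at a fixed discount.

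Some cost in $g$ is to be expected. A one-state egalitarian MDP is an arbitrary matrix game, and solving those in strongly polynomial time is equivalent to doing so for linear programs [Adler, 2013], the ninth problem of Smale [1998]. The question is therefore whether *dynamics* make fair planning any harder than its one-state case. We show that they add only polynomial overhead, provided that every state is visited. This is the familiar assumption of an exploratory start distribution [Kakade and Langford, 2002], but here its strength enters only through a logarithm.

**Contributions**

1. If every policy gives every state occupancy at least $\kappa$, we reduce exact fair planning to $O(n\log(n/\kappa))$ one-state problems (theorem 1). No concavity, smoothness or Lipschitz constant appears in the bound.
2. Under the same assumption, egalitarian and constrained MDPs take $\mathrm{poly}(n,\log\frac1\kappa)\,e^{O(\sqrt{g\log g})}$ expected operations (corollary 1). At a fixed discount and uniform start, this is strongly polynomial for $g=O(\log^2 n/\log\log n)$. To our knowledge, such a bound was previously available only for constant $g$.
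3. With two actions, a fixed discount, a uniform start and unrestricted $g$, the number of one-state problems is optimal among deterministic reductions, up to logarithmic factors (theorem 2).
4. From any start state, $O\big(|\mathcal S|\,n\log\frac{n}{(1-\gamma)\kappa}\big)$ one-state problems suffice to match every policy whose nonzero state occupancies are at least $\kappa$ (theorem 3).

## 2 Illuminating Examples

For a stationary policy $\pi$, let $\pi[s\to a]$ be the policy that always takes $a$ at $s$ and follows $\pi$ elsewhere. The *neighborhood* of $\pi$ consists of $\pi$ and these $n$ switches. A *lottery* draws one policy at the start and follows it forever. The examples use egalitarian welfare, $\mathcal W(v)=\min_i v_i$.

**Example 1** (Oscillation; Cousins et al., 2022). *One state has two actions, with rewards $\langle1,0\rangle$ and $\langle0,1\rangle$.*

Greedy improvement overcompensates whichever beneficiary is behind, and alternates between the actions. The best lottery over the neighborhood is optimal at once. This suggests moving to that lottery in every round.

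**Example 2** (Improvement Without Termination). *There are two absorbing states, equally likely at the start. In state $i$, one action pays $2(1-\gamma)$ to beneficiary $i$, and the other pays nothing.*

A policy that pays with probabilities $(p_1,p_2)$ has value $\langle p_1,p_2\rangle$. From $(p,p)$, the best lottery mixes $(1,p)$ and $(p,1)$ equally and reaches $(\frac{1+p}2,\frac{1+p}2)$. Welfare improves forever and never reaches its optimum. Rounding small probabilities to zero would end this run, but rounding has its own danger.

**Example 3** (A Small Probability That Matters). *One state has two actions, with rewards $\langle L,0\rangle$ and $\langle0,1\rangle$, where $L$ is huge.*

The optimal policy takes the first action with probability $\frac1{L+1}$. Rounding this to zero destroys all welfare, so no precision fixed in advance is enough. However, the optimum is still a lottery over the *neighborhood* of the rounded policy.

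We therefore divide the work. A search at bounded precision looks for a policy near the optimum, and an exact one-state solver supplies the small probabilities. The search needs a reliable direction whenever the solver falls short. The advantage function provides one, after we normalize it by its largest positive entry and clip its large negative entries.

## 3 The Fair Policy Iteration Algorithm

Fix a known MDP $\langle\mathcal S,\mathcal A,\mathbf R,\boldsymbol T,\gamma\rangle$ with rewards $\mathbf R(s,a)\in\mathbb R^g$, start distribution $\nu$, and $n=|\mathcal S||\mathcal A|\ge2$. A policy $\pi$ has value and occupancy
$$\mathbf V^\pi=\mathbb E\sum_{t\ge0}\gamma^t\mathbf R(s_t,a_t),\qquad \mu^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a).$$
For $x\in\mathbb R^{\mathcal S\times\mathcal A}$, write $x(s)=\sum_a x(s,a)$.

We use the following standard facts [Altman, 1999]. The occupancy $\mu$ of any policy, including a history-dependent policy or a lottery, has total mass one and satisfies
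$$\mu(s')=(1-\gamma)\nu(s')+\gamma\sum_{s,a}\boldsymbol T(s'|s,a)\,\mu(s,a).\tag{1}$$
It is a convex combination of occupancies of deterministic stationary policies. The stationary policy $\mu(s,a)/\mu(s)$ has the same occupancy, and hence the same value $\frac1{1-\gamma}\sum_{s,a}\mu(s,a)\mathbf R(s,a)$.

The algorithm accesses $\mathcal W:\mathbb R^g\to\mathbb R\cup\{-\infty\}$ only through one-state problems.

**Definition 1.** *A* bandit solver *for $\mathcal W$ takes a finite set $X$ of policy values, called arms. It returns a lottery over $X$, with mean $z$, and weights $w\in\mathbb R^g$, such that for all $v$,*
$$\mathcal W(v)>\mathcal W(z)\quad\Longrightarrow\quad\langle w,v\rangle>\max_{v'\in X}\langle w,v'\rangle.\tag{2}$$

By (2), $z$ maximizes $\mathcal W$ over the convex hull of $X$. Solvers exist in the following cases.

- **Continuous quasiconcave welfare** on an open convex set containing all attainable values (with $\mathcal W=-\infty$ elsewhere). Let $z$ be a maximizer over the hull. The set $\{\mathcal W>\mathcal W(z)\}$ is open, convex and disjoint from the hull, so a separating hyperplane gives $w$. If the set is empty, take $w=0$. This covers Nash welfare and the other concave power means when rewards are positive.
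- **Egalitarian welfare.** Solve the matrix game between arms and beneficiaries, and let $w$ be the beneficiaries' optimal strategy.
- **Constrained MDPs,** where $\mathcal W(v)=v_1$ if $v_i\ge b_i$ for all $i\ge2$, and $\mathcal W(v)=-\infty$ otherwise. If some lottery is feasible, take $w=(1,\lambda)$ for optimal dual multipliers $\lambda$. Otherwise take $w=(0,\lambda)$ for a Farkas certificate $\lambda$.

In the last two cases, a call amounts to solving a linear program with at most $g+1$ variables, together with its dual.

The search uses a cutting-plane method, which we cite in the following form.

**Fact 1** [Vaidya, 1996]. *Let $\rho\in(0,1)$. There is a deterministic procedure that repeatedly proposes a point $x\in\mathbb R^n$ and receives a* cut*, namely a nonzero vector $c$ representing the halfspace $\{y:\langle c,y\rangle\ge\langle c,x\rangle\}$. After $N=O(n\log(n/\rho))$ cuts, no cube of side $\rho$ in $[0,2]^n$ lies in all of the halfspaces. The procedure uses $\mathrm{poly}(n,\log\frac1\rho)$ operations.*

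*The ellipsoid method gives the same guarantee with $N=O(n^2\log(n/\rho))$. Its proposals have $\mathrm{poly}(n,\log\frac1\rho)$ bits, and its running time is polynomial in $n$, $\log\frac1\rho$ and the bit length of the cuts [Grötschel et al., 1988, Theorem 3.2.1].*

Given a *margin* $\sigma\in(0,1]$, set
$$\theta=\frac{\sigma}{4n},\qquad K=\frac{2|\mathcal A|}{\theta},\qquad \rho=\frac\theta K,$$
and let $N$ be the number of cuts in fact 1 for this $\rho$. For a stationary policy $\pi$ and weights $w$, let $u$ be the state-value function of $\pi$ under the scalar reward $\langle w,\mathbf R\rangle$. The *advantage* is
$$\alpha(s,a)=\langle w,\mathbf R(s,a)\rangle+\gamma\sum_{s'}\boldsymbol T(s'|s,a)u(s')-u(s).$$

**Algorithm 1** Fair Policy Iteration

```
procedure Round(x, C, σ)                      ▷ x ∈ [0,2]^n, C ⊆ S
  x̂ ← x, with every entry below θ set to 0    ▷ Drop light actions
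  π(a|s) ← x̂(s,a)/x̂(s), or a fixed action if x̂(s) = 0
  add the neighborhood of π to the pool
  (z, w) ← Solve(values of the neighborhood of π)
  α ← advantage of π under weights w
  M ← max { α(s,a) : s ∈ C, a ∈ A }
  if M ≤ 0 then return STOP
  c°(s,a) ← max{ α(s,a)/M, −K } if s ∈ C, else 0     ▷ Clip
  return c ← c°, with entries rounded up to multiples of θ
end procedure

procedure FairPI(κ)
  σ ← largest power of 2 that is at most κ
  pool ← { any stationary policy }
  repeat N times
    x ← next proposal of the cutting-plane method
    if x ∉ [0,2]^n then cut with a violated face of the box
    else
      c ← Round(x, S, σ)
      if c = STOP then leave the loop, else cut with c
  return the lottery Solve(values of the pool), made stationary
end procedure
```

Our first lemma is the performance difference identity [Kakade and Langford, 2002].

**Lemma 1.** *For every state $s$, we have $\sum_a\pi(a|s)\alpha(s,a)=0$. For every policy $\pi'$,*
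$$(1-\gamma)\langle w,\mathbf V^{\pi'}-\mathbf V^\pi\rangle=\langle\mu^{\pi'},\alpha\rangle.$$
*For $\pi'=\pi[s\to a]$, the right side equals $\mu^{\pi'}(s)\,\alpha(s,a)$.*

*Proof.* The first claim is the Bellman equation for $u$. For the second, multiply (1) for $\mu^{\pi'}$ by $u(s')$ and sum over $s'$. This gives
$$\langle\mu^{\pi'},\alpha\rangle=(1-\gamma)\big(\langle w,\mathbf V^{\pi'}\rangle-\langle\nu,u\rangle\big),$$
and $\langle\nu,u\rangle=\langle w,\mathbf V^\pi\rangle$. The third claim holds because every state other than $s$ contributes zero, by the first. ∎

The next lemma is the main step. A better policy may beat the solver's lottery by an arbitrarily small amount of welfare. Nevertheless, the cut separates it from the current proposal by a *fixed* margin.

**Lemma 2.** *Run* Round *on $x\in[0,2]^n$, and suppose that*
$$\mu^{\pi[s\to a]}(s)\ge\sigma\qquad\text{for all }s\in C,\ a\in\mathcal A.\tag{3}$$
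*Let $\pi^*$ be any policy with $\mathcal W(\mathbf V^{\pi^*})>\mathcal W(z)$ whose occupancy $\mu^*$ vanishes at all states outside $C$. Then $M>0$, and*
$$\langle c,\mu^*\rangle>\sigma,\qquad\langle c,x\rangle\le\tfrac34\sigma.$$
*Moreover, $\langle c,y\rangle>\langle c,x\rangle$ for every $y$ in the cube $Q=\mu^*+[0,\rho]^n$.*

*Proof.* Since $\mathbf V^\pi$ is an arm, (2) and lemma 1 give $\langle\mu^*,\alpha\rangle>0$. As $\mu^*$ is supported on states in $C$, it follows that $M>0$.

Choose $s\in C$ and $a$ with $\alpha(s,a)=M$. The value of $\pi[s\to a]$ is also an arm, so (2), lemma 1 and (3) give
$$\langle\mu^*,\alpha\rangle>\mu^{\pi[s\to a]}(s)\,M\ge\sigma M.$$
Clipping from below and rounding up can only increase entries, so $c\ge\alpha/M$ at the states in $C$. Hence $\langle c,\mu^*\rangle>\sigma$.

Next we show that clipping leaves the retained actions untouched. Suppose that $s\in C$ and $\hat x(s,a)>0$. Then $\pi(a|s)\ge\theta/(2|\mathcal A|)=1/K$. The advantages at $s$ average to zero under $\pi$ and are at most $M$, so $\pi(a|s)\alpha(s,a)\ge-M$. Thus $\alpha(s,a)\ge-KM$, and $c^\circ(s,a)=\alpha(s,a)/M$. Therefore
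$$\langle c^\circ,\hat x\rangle=\frac1M\sum_{s\in C}\hat x(s)\sum_a\pi(a|s)\alpha(s,a)=0.$$
The entries of $x-\hat x$ lie in $[0,\theta)$, and $c^\circ\le1$, so $\langle c^\circ,x-\hat x\rangle\le n\theta$. Rounding adds at most $\theta\|x\|_1\le2n\theta$. In total, $\langle c,x\rangle\le3n\theta=\frac34\sigma$.

Finally, every entry of $c$ is at least $-K$. Each $y\in Q$ therefore satisfies $\langle c,y\rangle>\sigma-nK\rho=\frac34\sigma$. ∎

**Theorem 1.** *Suppose that $\mathcal W$ has a bandit solver, and that $\mu^\pi(s)\ge\kappa>0$ for every stationary policy $\pi$ and every state $s$. Then* FairPI$(\kappa)$ *returns a stationary policy that maximizes $\mathcal W(\mathbf V^\pi)$ exactly, over all policies. It makes $O(n\log(n/\kappa))$ solver calls and $\mathrm{poly}(n,g,\log\frac1\kappa)$ other operations. Every call has at most $n+1$ arms, except the last, which has $O(n^2\log(n/\kappa))$.*

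*Proof.* Suppose that some policy $\pi^*$ has strictly greater welfare than the output. The last call optimizes over the whole pool, so $\pi^*$ also strictly beats the lottery of every round. Let $Q=\mu^{\pi^*}+[0,\rho]^n$, which lies in $[0,2]^n$.

Condition (3) holds in every round with $C=\mathcal S$, because $\sigma\le\kappa$. By lemma 2, no round returns STOP, and every cut returned by Round contains $Q$. Cuts along faces of the box also contain $Q$. So $Q$ survives $N$ cuts, contradicting fact 1.

Since $1/\rho=32n^2|\mathcal A|/\sigma^2$, we have $N=O(n\log(n/\kappa))$. Apart from its solver call, a round solves $O(n)$ linear systems and rounds $n$ numbers by binary search. Converting the final lottery to a stationary policy needs only the occupancies of the pooled policies. ∎

By (1), the hypothesis holds with $\kappa=(1-\gamma)\min_s\nu(s)$. It also holds from a single start state if $\gamma>0$ and every deterministic stationary policy can reach every state. In that case one may take $\kappa=(1-\gamma)(\gamma p)^{|\mathcal S|-1}$, where $p$ is the least positive transition probability.

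Cutting planes are needed only for the logarithmic dependence on $\kappa$. One may instead start at $x=0$ and repeatedly project $x+\frac{\sigma}{4nK^2}c$ onto the box. While a policy with occupancy $\mu^*$ beats every lottery found, lemma 2 gives $\langle c,\mu^*-x\rangle>\sigma/4$, and $\|c\|_2^2\le nK^2$. Each step then reduces $\|x-\mu^*\|_2^2$, initially at most one, by at least $\sigma^2/(16nK^2)$. So this plain gradient method also finds an exact optimum, in $\mathrm{poly}(n,1/\kappa)$ rounds.

**Corollary 1.** *Under the occupancy hypothesis of theorem 1, consider an egalitarian MDP with $g$ beneficiaries, or a constrained MDP with $g-1$ constraints.*

1. *It reduces to $\mathrm{poly}(n,\log\frac1\kappa)$ linear programs, each with at most $g+1$ variables and solved together with its dual. The reduction takes $\mathrm{poly}(n,g,\log\frac1\kappa)$ arithmetic operations. On rational input, all its numbers have bit length polynomial in the input length and $\log\frac1\kappa$.*
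2. *It can be solved exactly in $\mathrm{poly}(n,\log\frac1\kappa)\,e^{O(\sqrt{g\log g})}$ expected arithmetic operations, or in $\mathrm{poly}(n,\log\frac1\kappa)\,g^{O(g)}$ deterministically.*

*Proof.* Run algorithm 1 with the ellipsoid method. Every cut has entries that are multiples of $\theta$ in $[-K,1]$, so the cuts and proposals have $\mathrm{poly}(n,\log\frac1\kappa)$ bits. The same holds for every policy in the pool.

Values and advantages come from Gaussian elimination on these policies and the input. The solver's outputs can be taken to be basic solutions of its linear programs. All these numbers have polynomial bit length. Their lengths do not compound, because a round influences later proposals only through its rounded cut. This proves part 1.

A linear program with $d$ variables and $m$ constraints can be solved in $\mathrm{poly}(m)\,e^{O(\sqrt{d\log d})}$ expected operations [Clarkson, 1995, Kalai, 1992, Matoušek et al., 1996], or in $d^{O(d)}m$ deterministically [Chazelle and Matoušek, 1996]. This gives part 2. ∎

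At a fixed discount and uniform start, $\log\frac1\kappa=O(\log n)$. The operation count is then polynomial in $n$ for $g=O(\log^2n/\log\log n)$ with randomization, and for $g=O(\log n/\log\log n)$ without. Any improvement in the dependence on $g$ would already be an improvement for matrix games. Conversely, part 1 transfers any such improvement for linear programming to MDPs.

We next show that the number of solver calls cannot be reduced much, even if arbitrary policies may be used as arms.

**Theorem 2.** *Let $|\mathcal A|\ge2$, $m\ge1$ and $k=\lceil\log_{|\mathcal A|}(m+1)\rceil$. For every $|\mathcal S|$ and $\gamma$, there is an MDP with uniform start and $g=n$ that has the following property. Suppose a deterministic algorithm learns about $\mathcal W$ only through solver calls with at most $m$ arms, and is exact for every monotone, concave, piecewise-linear $\mathcal W$ and every valid solver. Then it makes at least $\lfloor|\mathcal S|/k\rfloor$ calls in the worst case.*

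*Proof.* Make every state absorbing. Give each pair $(s,a)$ its own beneficiary, who receives $|\mathcal S|(1-\gamma)$ when $a$ is taken at $s$, and nothing otherwise. Attainable values $v$ are then exactly those for which $v_{s,\cdot}$ is a probability vector at each $s$. Form $\lfloor|\mathcal S|/k\rfloor$ disjoint blocks of $k$ states.

We construct $\mathcal W$ as the algorithm runs. At call $t$, consider the $|\mathcal A|^k>m$ ways to assign actions to the states of block $t$. Each arm follows at most one assignment with certainty, so some assignment $a_t(\cdot)$ is followed with certainty by no arm. Define
$$f_t(v)=\sum_{s\in\text{block }t}v_{s,a_t(s)}-k,\qquad\mathcal W_t=\min_{j\le t}\beta_jf_j,$$
where $\beta_t>0$ is specified below. The function $f_t$ lies in $[-k,0]$ on attainable values, and it is negative on every arm of call $t$. Answer the call as a solver for $\mathcal W_t$. The returned mean $z_t$ has $\mathcal W_t(z_t)=-\eta_t$ for some $\eta_t>0$. Take $\beta_1=1$ and $\beta_{t+1}=\min_{j\le t}\eta_j/k$.

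Suppose that the algorithm stops after $T<\lfloor|\mathcal S|/k\rfloor$ calls. Treat its output as call $T+1$, with one arm, and set $\mathcal W=\mathcal W_{T+1}$. For each $t$, the terms added after call $t$ are at least $-\eta_t$ at $z_t$, so $\mathcal W(z_t)=\mathcal W_t(z_t)$. Also $\mathcal W\le\mathcal W_t$ everywhere. Hence every answer satisfies (2) for $\mathcal W$.

The output has negative welfare. The policy that follows all the assignments has welfare zero, so the output is not optimal. ∎

With two actions, a fixed discount, a uniform start and polynomially many arms per call, the number of calls needed thus lies between $\Omega(|\mathcal S|/\log|\mathcal S|)$ and $O(|\mathcal S|\log|\mathcal S|)$.

## 4 Planning from an Arbitrary Start State

From a single start state, some policies may avoid some states altogether, and then (3) can fail. We can still compete exactly with any policy that either avoids each state or visits it appreciably. Since we do not know which states it avoids, we run one search per state and discard a state when its search is exhausted.

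**Definition 2.** *A policy $\pi$ is* $\kappa$-regular *if, for every state $s$, either $\mu^\pi(s)=0$ or $\mu^\pi(s)\ge\kappa$.*

**Theorem 3.** *Let $\nu$ be arbitrary, let $\kappa\in(0,1]$, and suppose that $\mathcal W$ has a bandit solver. With $O\big(|\mathcal S|\,n\log\frac{n}{(1-\gamma)\kappa}\big)$ solver calls and $\mathrm{poly}\big(n,g,\log\frac1{(1-\gamma)\kappa}\big)$ other operations, one can find a stationary policy whose welfare is at least that of every $\kappa$-regular policy.*

*Proof.* Set $\sigma=(1-\gamma)\kappa/(2|\mathcal S|)$, with $\theta$, $K$, $\rho$ and $N$ as before. Initialize the pool as in algorithm 1, and let $C=\mathcal S$. Keep a separate cutting-plane search for each $s\in C$, with current proposal $x^s$. Call $x^s$ *admissible* if it lies in $[0,2]^n$, satisfies $x^s(s)\ge\kappa$, and obeys
$$x^s(s')\le(1-\gamma)\nu(s')+\gamma\sum_{\bar s,a}\boldsymbol T(s'|\bar s,a)\,x^s(\bar s,a)+\theta\qquad\text{for all }s'.\tag{4}$$
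Repeat the following while $C$ is nonempty.

1. If some $x^s$ with $s\in C$ is inadmissible, cut search $s$ with a violated constraint.
2. Otherwise, let $x$ be the average of these proposals and run Round$(x,C,\sigma)$. Leave the loop on STOP. If a vector $c$ is returned, choose $s\in C$ with $\langle c,x^s\rangle\le\langle c,x\rangle$, and cut search $s$ with $c$.
3. Remove from $C$ any state whose search has received $N$ cuts.

Finally, return the best lottery over the pool, made stationary. The loop makes at most $|\mathcal S|N$ cuts, which gives the stated costs.

*Condition (3) holds in step 2.* The average $x$ satisfies (4), and $x(s)\ge\kappa/|\mathcal S|\ge2\sigma/(1-\gamma)$ for $s\in C$. Let $P$ be the transition matrix of the policy $\pi$ built from $\hat x$. Since $\hat x\le x$ and $\hat x(s,a)=\hat x(s)\pi(a|s)$, inequality (4) gives the following inequality between vectors indexed by states:
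$$\hat x\le(1-\gamma)\nu+\gamma P^\top\hat x+e,\qquad e(s')=\theta+\gamma\sum_{\bar s,a}\boldsymbol T(s'|\bar s,a)\,(x-\hat x)(\bar s,a).$$
Here $e\ge0$ and $\|e\|_1\le2n\theta=\sigma/2$. The matrix $(I-\gamma P^\top)^{-1}$ is nonnegative, has column sums $\frac1{1-\gamma}$, and maps $(1-\gamma)\nu$ to the state occupancy of $\pi$. Hence $\hat x(s)\le\mu^\pi(s)+\frac{\sigma}{2(1-\gamma)}$. Also $\hat x(s)\ge x(s)-\sigma/4$. For $s\in C$, it follows that
$$\mu^\pi(s)\ge\frac{2\sigma}{1-\gamma}-\frac\sigma4-\frac{\sigma}{2(1-\gamma)}\ge\frac{\sigma}{1-\gamma}.$$
Let $\tau$ be the time of the first visit to $s$, with $\gamma^\tau=0$ if there is none. Its law is the same under $\pi$ and $\pi[s\to a]$. Under either policy, the occupancy of $s$ lies between $(1-\gamma)\mathbb E\gamma^\tau$ and $\mathbb E\gamma^\tau$. So $\mu^{\pi[s\to a]}(s)\ge(1-\gamma)\mu^\pi(s)\ge\sigma$, as required.

*The output matches every $\kappa$-regular policy.* Suppose that a $\kappa$-regular policy with occupancy $\mu^*$ strictly beats the output, and hence every round's lottery. Let $C^*$ be the nonempty set of states it visits with positive occupancy, and let $Q=\mu^*+[0,\rho]^n$. We show by induction that $C^*\subseteq C$ throughout, and that every cut given to a search in $C^*$ contains $Q$.

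For $s\in C^*$, every point of $Q$ is admissible for search $s$. Indeed, $\mu^*(s)\ge\kappa$, and (4) follows from (1) and $|\mathcal A|\rho\le\theta$. So the cuts of step 1 contain $Q$.

In step 2, lemma 2 applies because $C^*\subseteq C$. The round therefore does not return STOP, and every $y\in Q$ has $\langle c,y\rangle>\langle c,x\rangle\ge\langle c,x^s\rangle$. By fact 1, no search in $C^*$ can receive $N$ cuts, so no state of $C^*$ is removed.

The loop thus never ends, contradicting the bound of $|\mathcal S|N$ cuts. ∎

In particular, the output is exactly optimal whenever some optimal policy is $\kappa$-regular. Regularity concerns states only, so it permits arbitrarily small action probabilities, such as that of example 3.

## 5 Discussion

Several ingredients have precedents. Optimizing over a growing pool of policies, guided by dual weights, is column generation [Dantzig and Wolfe, 1960]. A lower bound on state occupancies drives the analysis of Ye [2011], and of its extension to other linear programs by Kitahara and Mizuno [2013]. Optimization through local oracles was studied by Carmon et al. [2020], and Gruntkowska et al. [2025] show that exact minimization over Euclidean balls terminates finitely. Discarding a variable once it is known to be small goes back to Tardos [1986]. What is new here is lemma 2. It turns one exact lottery problem in $g$ dimensions into a cut whose margin does not depend on the rewards or the welfare function.

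Our results fall short in one main respect: we do not obtain unconditional exactness from a single start state. An optimal policy may enter some region with minute probability and collect enormous rewards there. Theorem 3 then needs a correspondingly small $\kappa$, which can depend on the rewards, and it does not certify that a given $\kappa$ was small enough. Parametric search has no such restriction, but its exponent grows with $g$. Whether corollary 1 holds for all start states is open. We also retain a logarithmic dependence on $\frac1{1-\gamma}$, and for general $\mathcal W$ we count solver calls rather than their cost.

The restriction is harmless when approximate optimality suffices, as it does in fair E³. Suppose that rewards lie in $[0,\mathrm R_{\max}]$ and that $\mathcal W$ is $\lambda$-Lipschitz in the maximum norm. Mixing the start state with the uniform distribution, at weight $\min\{1,\varepsilon(1-\gamma)/(2\lambda\mathrm R_{\max})\}$, changes every policy's welfare by at most $\varepsilon/2$. Theorem 1 then yields an $\varepsilon$-optimal policy for that start state, with a number of rounds logarithmic in $1/\varepsilon$.

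**In Conclusion** Welfare-greedy policy iteration fails, but its central guarantee can be recovered. When every state is visited, exact fair planning reduces to policy evaluation and a near-linear number of one-state problems. That number depends only logarithmically on the least occupancy, and not at all on the rewards, the number of beneficiaries or the chosen notion of welfare.
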